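\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\p}{\partial}
\newcommand{\E}{\mathbb E}
\newcommand{\ua}{\underline a}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Estimating a two-variable division rate from one picture\\ of sister cells with variable growth rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one picture of a cell population reveal how division is controlled, when the relevant trait is neither measured nor known in advance? We consider cells which split into equal halves at a rate, per unit of growth, given by an unknown function $B(a,x)$ of their increment of size and of their size. The size distribution does not determine $B$. We prove that the steady joint distribution of the sizes of two \emph{sisters} does, as soon as growth rates vary between cells, however slightly. It also determines the growth law and the distribution of the growth rates, up to the unit of time. We assume smooth coefficients and a minimal increment before division. Growth rates are not inherited, and their density has compact support and vanishes to finite order, or not at all, at its edges. When the growth parameters and the Malthus parameter are known, we also find the minimax rate for estimating $B$ on a bounded range of sizes from $n$ independent pairs. This rate is polynomial: for a truncated Gaussian distribution of growth rates and $B$ of class $C^s$, $s\geq3$, it is $n^{-s/(2s+8)}$.
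\end{abstract}

\section*{Introduction}

A central question about a proliferating population is which variable triggers division. The evidence for the \emph{adder} model of bacteria, in which this variable is the size gained since birth, comes from time-lapse microscopy~\cite{Jun}. A still picture is much easier to obtain than a film, so one would like to know how much of the mechanism it contains.

If the division rate is known to depend on size only, it can be recovered from the steady size distribution. The underlying balance law goes back to Collins and Richmond~\cite{CR}, and the inverse problem was solved in a deterministic setting in~\cite{PZ} and in a statistical one in~\cite{DHRR}. Doumic, Olivier and Robert~\cite{DOR} then asked whether sizes can reveal the dependence on a trait which is \emph{not} measured. For the adder model they obtained a formal deconvolution formula and found the problem to be severely ill-posed; see also~\cite[Section 4.3]{DH}.

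In these inverse problems the structuring variable and the growth law are chosen beforehand. The size distribution is of little help for this choice: Vikas, Marathe and Roy~\cite{VMR} report that different division rules produce nearly indistinguishable population distributions. Among the possible causes of the gap between their estimator and the experimental data, the authors of~\cite{DOR} mention a dependence on another trait, and the heterogeneity of growth rates.

In this article we show that the second difficulty can be used to remove the first. We need one more piece of information from the picture: which cells are sisters. Two sisters are born at the same time and with the same size, and then drift apart because they grow at different speeds. Their sizes are therefore two noisy measurements of the same hidden birth size. We prove that the joint distribution of these sizes determines the division rate as a function of \emph{two} variables, together with the other coefficients of the model.

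The use of relatives in a single picture to infer dynamics was proposed by Hormoz, Desprat and Shraiman~\cite{HDS}, for transitions between observed states along a known tree. Identification from two measurements of a common hidden variable goes back to Kotlarski~\cite{Kot}. In our problem the two errors are dependent, through the unknown age, and a pair is seen only if neither sister has divided. It is this selection that we want to recover.

\subsection*{The increment-and-size model with variable growth rates}

Each cell has a size $x$, an increment $a$ equal to $x$ minus its size at birth, and a growth factor $v$, constant during its life. It grows at speed $vg(x)$ and divides at rate $vg(x)B(a,x)$, independently of the other cells given their states. Thus $B$ is a rate per unit of growth, as in~\cite{DOR}. The two daughters have size $x/2$. Their growth factors $(v_1,v_2)$ are drawn from a symmetric density $\rho$, independently of the past; the two factors may be correlated. Variability of this kind is studied in~\cite{DHKR,Olivier}. If $\rho_1$ is the marginal of $\rho$, the density of cells satisfies
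\begin{gather*}
\p_t u+\p_a(vgu)+\p_x(vgu)+vg(x)B(a,x)u=0,\\
vg(x)u(t,0,x,v)=4\rho_1(v)\iint v'g(2x)B(a,2x)u(t,a,2x,v')\,da\,dv'.
\end{gather*}
The following assumptions are made throughout.
\begin{itemize}
\item[(A1)] The function $g$ is positive and $C^\infty$ on $(0,\infty)$, and $\int^\infty dx/g(x)=\infty$.
\item[(A2)] There are $0<v_-<v_+$, integers $m_-,m_+\geq0$ and a positive $\rho_0\in C^\infty([v_-,v_+]^2)$ such that
$$\rho(v_1,v_2)=\rho_0(v_1,v_2)\prod_{i=1,2}(v_i-v_-)^{m_-}(v_+-v_i)^{m_+}$$
on $[v_-,v_+]^2$, and $\rho=0$ elsewhere. We set $\theta=v_+/v_-$ and $m=m_-+m_++2$.
\item[(A3)] The rate $B\geq0$ is $C^m$ on $\{0\leq a<x\}$ and vanishes for $a\leq\ua$, for some $\ua>0$.
\end{itemize}
A uniform or truncated Gaussian density has $m=2$. The ratio $\theta>1$ may be arbitrarily close to one. No structure is imposed on $B$ beyond the minimal increment $\ua$.

\subsection*{Steady distributions of cells and of sisters}

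Let $G$ be an antiderivative of $1/g$. We describe a cell by $z=G(x)$ and $y=G(x-a)$, so that $z=y+vt$ at age $t$. We set
$$\beta(y,z)=g(x)B(a,x),\qquad S(y,z)=\exp\Big(-\int_y^z\beta(y,z')\,dz'\Big),$$
with $\beta=0$ and $S=1$ for $z\leq y$. The function $S$ is the probability that a cell born at $y$ reaches $z$. A cell dividing at $z$ has daughters born at $\gamma(z)=G(G^{-1}(z)/2)$.

In steady exponential growth, pairs of sisters are born with a flux $e^{\lambda t}b(y)\,dy$. Integrating along characteristics, we define a \emph{steady state} as a number $\lambda>0$ and a nonzero integrable function $b\geq0$ such that
\begin{equation}\label{eq:steady}
b(\gamma(z))\gamma'(z)=2\int b(y)\beta(y,z)S(y,z)k(z-y)\,dy,\qquad k(u)=\E\big[e^{-\lambda u/v_1}\big].
\end{equation}
The size distribution of single cells is then proportional to
\begin{equation}\label{eq:N}
N(z)=-\int_{y<z}b(y)S(y,z)k'(z-y)\,dy.
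\end{equation}
Two sisters born at $y$ a time $t$ ago are now at $z_i=y+v_it$, unless one of them has divided. Summing over $y$ and $t$, we obtain the density of pairs of undivided sisters:
\begin{equation}\label{eq:Pi}
\Pi(z_1,z_2)=\int b(y)S(y,z_1)S(y,z_2)K(z_1-y,z_2-y)\,dy,
\end{equation}
where
$$K(u_1,u_2)=\int_0^\infty e^{-\lambda t}\rho\Big(\frac{u_1}t,\frac{u_2}t\Big)\frac{dt}{t^2}.$$
Since $\iint K=1/\lambda$, we can and do normalize $b$ so that $\Pi$ is a probability density. The \emph{law of sister sizes} is the law of $(X,X')$ when $(G(X),G(X'))$ has density $\Pi$. We do not use uniqueness of the steady state, and we do not study convergence towards it.

\subsection*{Mathematical formulation of the inverse problem}

\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}\centering
Does the law of sister sizes determine $g$, $\rho$ and $(a,x)\mapsto B(a,x)$?\\
How accurately can $B$ be estimated from $n$ pairs?
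\end{minipage}}
\end{center}

Section~\ref{sec:det} answers the first question. Under (A1)--(A3), all three coefficients are determined on the range occupied by the population, up to the unit of time and a constant factor exchanged between $v$ and $g$ (Theorem~\ref{th:id}). In contrast, single sizes never determine $B$ in this class (Proposition~\ref{prop:sizes}).

In Section~\ref{sec:stat} we take $g$, $\rho$ and $\lambda$ as known, and $B$ of class $C^s$ with $s>m$. We prove that the minimax rate for an integrated loss on a bounded range of sizes is $n^{-s/(2s+2m+4)}$ (Theorem~\ref{th:minimax}). Section~\ref{sec:disc} discusses variants and limitations.

\section{Reconstruction in a deterministic setting}\label{sec:det}

We begin with the properties of $K$ and $b$. The change of variable $v=u/t$ gives, for $u>0$ and $r\geq1$,
\begin{equation}\label{eq:ray}
uK(u,ru)=\int e^{-\lambda u/v}\rho(v,rv)\,dv.
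\end{equation}

\begin{lemma}\label{lem:K}
On $\{u_1\leq u_2\}$, the kernel $K$ vanishes outside the cone $\Gamma=\{0<u_1\leq u_2\leq\theta u_1\}$. On $\Gamma$,
$$K(u_1,u_2)=(\theta u_1-u_2)^{m-1}K_0(u_1,u_2),$$
where $K_0$ is positive and $C^\infty$, up to and including the two sides of $\Gamma$.
\end{lemma}

\begin{proof}
The integral in~\eqref{eq:ray} is over $[v_-,v_+/r]$. This interval is empty if $r>\theta$, and otherwise has length $L=v_-(\theta-r)/r$. Put $v=v_-+\sigma L$ with $0<\sigma<1$. Then
$$(v-v_-)^{m_-}(v_+-rv)^{m_+}\,dv=L^{m-1}r^{m_+}\sigma^{m_-}(1-\sigma)^{m_+}\,d\sigma.$$
The remaining factors are smooth for $(r,\sigma)\in[1,\theta]\times[0,1]$, and positive when $0<\sigma<1$.
\end{proof}

For $z_1<z_2$ we define
$$Y=Y(z_1,z_2)=\frac{\theta z_1-z_2}{\theta-1}.$$
It is the largest birth size compatible with the pair, reached when one sister is as slow as possible and the other as fast as possible. We have $\theta(z_1-y)-(z_2-y)=(\theta-1)(Y-y)$. By Lemma~\ref{lem:K}, the kernel in~\eqref{eq:Pi} is therefore positive exactly for $y<Y$, and vanishes to order exactly $m-1$ as $y\uparrow Y$.

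\begin{lemma}\label{lem:b}
In every steady state, birth sizes are at least $\ua$, and $b$ is of class $C^s$ whenever $B$ is. A steady state exists if $g(x)=x$ and if there are $a_1,c>0$ such that $B(a,x)\geq c$ for $a\geq a_1$.
\end{lemma}

\begin{proof}
Let $x_0\geq0$ be the infimum of the birth sizes. By~\eqref{eq:steady} and (A3), $x_0\geq(x_0+\ua)/2$, so $x_0\geq\ua$. Regularity follows by differentiating~\eqref{eq:steady} under the integral sign, since $\beta$ vanishes near the diagonal.

For existence, let $\nu$ be a probability on $[\ua,\infty)$. Consider a cell with birth size $X_b\sim\nu$, division size $X_d$ and an independent growth factor $v\sim\rho_1$. The increment $X_d-X_b$ has exponential tails, uniformly in $X_b$. By monotonicity, there is a unique $\lambda(\nu)\in[v_-,v_+]$ for which the weight $(X_d/X_b)^{1-\lambda(\nu)/v}$ has mean one. Let $\mathcal T\nu$ be the law of $X_d/2$ under this weight. The map $\mathcal T$ is weakly continuous, by continuity of $B$ and uniform integrability, and
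$$\int x\,d\mathcal T\nu\leq\E\Big[\frac{X_d^2}{2X_b}\Big]\leq\frac12\int x\,d\nu+C.$$
For large $M$, it preserves the compact convex set $\{\int x\,d\nu\leq M\}$. The Schauder--Tychonoff theorem gives a fixed point $\nu$. The image of $x^{-1}\nu(dx)$ under $G$ then solves~\eqref{eq:steady}, with $\lambda=\lambda(\nu)$.
\end{proof}

The next result shows that single sizes are not enough, even if $g$, $\rho$ and $\lambda$ are known. Its construction will also give the statistical lower bound.

\begin{prop}\label{prop:sizes}
For every steady state, there is an infinite-dimensional family of division rates satisfying {\rm(A3)} which have a steady state with the same $\lambda$, the same birth-size distribution and the same size distribution. These rates differ from each other at birth sizes where $b>0$.
\end{prop}

\begin{proof}
By~\eqref{eq:steady} and continuity, $b(y)\beta(y,z)>0$ on some closed square $Q$. Since $v_1$ is not constant, the Cauchy--Schwarz inequality gives $kk''-k'^2>0$. There is thus an operator $\mathcal D=\p_y^2+p(z-y)\p_y+q(z-y)$, with smooth coefficients, which annihilates both $k(z-y)$ and $k'(z-y)$.

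Let $\psi$ be smooth and supported in the interior of $Q$, and put $A=\mathcal D^*\psi$, where $\mathcal D^*$ is the formal adjoint in $y$. For every $z$,
$$\int A(y,z)k(z-y)\,dy=\int A(y,z)k'(z-y)\,dy=0.$$
Differentiating the first identity gives $\int\p_zA(y,z)k(z-y)\,dy=0$. If $\psi$ is small in $C^3$, then $\tilde S=S+A/b$ is the survival function of the nonnegative rate
\begin{equation}\label{eq:pert}
\tilde\beta=\beta-\frac{\p_zA+\beta A}{bS+A},
\end{equation}
which equals $\beta$ outside $Q$. As $\beta S=-\p_zS$, these identities show that the right-hand sides of~\eqref{eq:steady} and~\eqref{eq:N} are unchanged. Finally, $\mathcal D^*$ is injective on compactly supported functions.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:id}
Let $(g,\rho,B)$ and $(\tilde g,\tilde\rho,\tilde B)$ satisfy {\rm(A1)--(A3)}, with possibly different $v_\pm$, $m_\pm$ and $\ua$. Assume that they have steady states $(\lambda,b)$ and $(\tilde\lambda,\tilde b)$ with the same law of sister sizes. Then the two birth-size distributions coincide. If $x_0$ is the smallest birth size, there is $c>0$ such that:
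\begin{itemize}
\item[(i)] $\tilde g=cg$ on $[x_0,\infty)$;
\item[(ii)] $c(\tilde v_1,\tilde v_2)/\tilde\lambda$ and $(v_1,v_2)/\lambda$ have the same law;
\item[(iii)] $\tilde B(a,x)=B(a,x)$ whenever $x-a$ lies in the support of the birth-size distribution.
\end{itemize}
\end{theorem}

\begin{remark}
Nothing more can be identified. Only the product $vg(x)$ enters the model, a picture carries no unit of time, and the other values of $g$ and $B$ concern no cell. By (iii), the law of sister sizes decides whether the population is an adder, without prior knowledge of its growth.
\end{remark}

Equation~\eqref{eq:Pi} is quadratic in $S$. If $K$ were constant on the positive quadrant, it would be a triangular factorization of the kernel $\Pi$, of the kind studied in~\cite{GK}. The next proposition shows that a triangular structure survives for the true $K$. It gives a Lipschitz estimate, with no assumption that the two models are close.

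Consider two steady states with the same $g$, $\rho$ and $\lambda$. Choose $G$ so that $b$ and $\tilde b$ vanish on $(-\infty,0]$, and fix $\bar z>0$. By (A3), there are $\delta,M>0$ such that, on $[0,\bar z]^2$,
\begin{equation}\label{eq:apriori}
S=\tilde S=1\ \text{ for }z\leq y+\delta,\qquad S,\tilde S\geq1/M,\qquad\|S\|_{C^m},\|\tilde S\|_{C^m}\leq M.
\end{equation}
Let $I$ denote integration in $y$ from $0$, and set
$$H=b(S-1),\qquad\tilde H=\tilde b(\tilde S-1),\qquad\alpha=I(b-\tilde b),\qquad\phi=I^m(H-\tilde H).$$
From now on, $\|\cdot\|_1$ is the $L^1$ norm on $[0,\bar z]$ or on $[0,\bar z]^2$.

\begin{prop}\label{prop:stab}
There is a constant $C$, depending only on $\rho,\lambda,\bar z,\delta,M$, such that
\begin{align}
\|\alpha\|_1+\|\phi\|_1&\leq C\|\Pi-\tilde\Pi\|_1,\label{eq:inverse}\\
\|\Pi-\tilde\Pi\|_1&\leq C\big(\|b-\tilde b\|_1+\|\phi\|_1\big).\label{eq:direct}
\end{align}
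\end{prop}

\begin{proof}
Put $\eps=\|\Pi-\tilde\Pi\|_1$ and, for $0\leq\xi\leq\bar z$,
$$\mathcal A(\xi)=\int_0^\xi|\alpha(y)|\,dy,\qquad\mathcal E(\xi)=\int_0^\xi\!\!\int_0^{\bar z}|\phi(y,z)|\,dz\,dy.$$
By symmetry it is enough to consider $z_1<z_2$, and both densities vanish if $Y\leq0$. We use the linear coordinates $(Y,w)$ given by
$$z_1=Y+w/\theta,\qquad z_2=Y+w.$$

\noindent{\it First step. Decomposition of the difference.}
Write $S_i=S(y,z_i)$, and likewise for the other functions. Since $\tilde b(S-\tilde S)=H-\tilde H-(b-\tilde b)(S-1)$, we have the exact identity
$$bS_1S_2-\tilde b\tilde S_1\tilde S_2=(b-\tilde b)W+(H_1-\tilde H_1)S_2+(H_2-\tilde H_2)\tilde S_1,$$
where $W(y,z_1,z_2)=1-(1-\tilde S_1)(1-S_2)$. Hence $\Pi-\tilde\Pi=P_0+P_1+P_2$, with
$$P_0=\int_0^Y\alpha'WK\,dy,\qquad P_1=\int_0^Y\p_y^m\phi(y,z_1)S_2K\,dy,\qquad P_2=\int_0^Y\p_y^m\phi(y,z_2)\tilde S_1K\,dy,$$
and $K=K(z_1-y,z_2-y)$.

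The integrands of $P_1$ and $P_2$ vanish unless $z_2-y\geq\delta$. We may thus multiply them by $\chi(z_2-y)$, where $\chi$ is smooth, equal to $0$ below $\delta/4$ and to $1$ above $\delta/2$. This removes the singularity of $K$ at the vertex of $\Gamma$.

We now integrate by parts $m$ times. All boundary terms at $y=0$ vanish. By Lemma~\ref{lem:K}, only the last one survives at $y=Y$. We obtain
\begin{equation}\label{eq:parts}
P_i=c_i(z_1,z_2)\phi(Y,z_i)+\int_0^Yr_i(y,z_1,z_2)\phi(y,z_i)\,dy,\qquad i=1,2,
\end{equation}
with $|c_i|,|r_i|\leq C$. Moreover $|c_2|\geq1/C$ when $w\geq\delta/2$, because $K_0>0$ and $\tilde S\geq1/M$. Since $Y\leq z_2$, integrating~\eqref{eq:parts} gives
\begin{equation}\label{eq:P12}
\iint_{z_1<z_2\leq\xi}\big(|P_1|+|P_2|\big)\,dz_1dz_2\leq C\mathcal E(\xi).
\end{equation}
Together with $0\leq W\leq1$ and $\iint K=1/\lambda$, this proves~\eqref{eq:direct}.

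\medskip
\noindent{\it Second step. The birth flux.}
Integrate $P_0$ over the size of the smaller sister. By the definition of $K$,
$$\int_{z_1<z}P_0(z_1,z)\,dz_1=\int_0^z\alpha'(y)J(y,z)\,dy,$$
where
$$J(y,z)=\E\Big[\frac{e^{-\lambda(z-y)/v_2}}{v_2}\,W\Big(y,\,y+\frac{v_1}{v_2}(z-y),\,z\Big)\mathbf 1_{v_1<v_2}\Big].$$
The derivative $\p_yJ$ is bounded, and $J(z,z)=\E[v_2^{-1}\mathbf 1_{v_1<v_2}]$ is a positive constant. One integration by parts therefore yields
$$|\alpha(z)|\leq C\int_{z_1<z}|P_0(z_1,z)|\,dz_1+C\mathcal A(z).$$
We substitute $P_0=\Pi-\tilde\Pi-P_1-P_2$, integrate in $z$ and use~\eqref{eq:P12}:
\begin{equation}\label{eq:A}
\mathcal A(\xi)\leq C\eps+C\mathcal E(\xi)+C\int_0^\xi\mathcal A.
\end{equation}

\noindent{\it Third step. Small increments.}
Fix $Y\in[0,\bar z]$ and define, for $j\geq0$,
$$E_j(Y)=\int_0^{\min(\bar z,\,Y+\theta^j\delta/2)}|\phi(Y,z)|\,dz.$$
The function $H-\tilde H$ vanishes for $y\geq z-\delta$. So $\phi(\cdot,z)$, extended by zero to $y<0$, is a polynomial of degree less than $m$ on $[z-\delta,\bar z]$. If $z\leq Y+\delta/2$, the equivalence of norms on such polynomials gives
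$$|\phi(Y,z)|\leq C\int_{z-\delta}^{z-\delta/2}|\phi(y,z)|\,dy\leq C\int_0^Y|\phi(y,z)|\,dy.$$
Hence $E_0(Y)\leq C\mathcal E(Y)$.

\medskip
\noindent{\it Fourth step. From the slow sister to the fast sister.}
Let $w\geq\delta/2$. Then $K$ has bounded derivatives on the whole range of integration, and it vanishes at $y=Y$ because $m\geq2$. One integration by parts gives $|P_0|\leq C\mathcal A(Y)$. Using $P_2=\Pi-\tilde\Pi-P_0-P_1$, we solve~\eqref{eq:parts} for $\phi(Y,z_2)$:
\begin{multline*}
|\phi(Y,Y+w)|\leq C\Big(|\phi(Y,Y+w/\theta)|+|\Pi-\tilde\Pi|(z_1,z_2)+\mathcal A(Y)\\
+\int_0^Y\big(|\phi(y,z_1)|+|\phi(y,z_2)|\big)dy\Big).
\end{multline*}
Let $e(Y)=\int_0^{\bar z-Y}|\Pi-\tilde\Pi|(z_1,z_2)\,dw$, so that $\int_0^{\bar z}e\leq C\eps$. We integrate the last inequality over $\delta/2\leq w\leq\min(\bar z-Y,\theta^{j+1}\delta/2)$ and add the third step. This gives
$$E_{j+1}(Y)\leq C\big(E_j(Y)+e(Y)+\mathcal A(Y)+\mathcal E(Y)\big).$$
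After a fixed number of iterations, $\theta^j\delta/2\geq\bar z$ and $E_j=\mathcal E'$. Thus $\mathcal E'\leq C(e+\mathcal A+\mathcal E)$, and
\begin{equation}\label{eq:E}
\mathcal E(\xi)\leq C\eps+C\int_0^\xi(\mathcal A+\mathcal E).
\end{equation}
Inserting~\eqref{eq:E} into~\eqref{eq:A}, we see that $\mathcal A+\mathcal E$ obeys the same bound. Gronwall's lemma gives~\eqref{eq:inverse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:id}]
The density $\Pi$ is continuous off the diagonal, so equality of the laws gives equality of the densities at every such point.

\medskip
\noindent{\it First step. The growth law, from the boundary of the support.}
Take $G(x_0)=0$, where $x_0$ is the smallest birth size of the first model. Since $S>0$, for $z_1<z_2$ we have $\Pi(z_1,z_2)>0$ if and only if $Y>0$. The part of the support of $(X,X')$ above the diagonal is therefore
$$\{x_0\leq x\leq x'\leq T(x)\},\qquad T=G^{-1}(\theta G).$$
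So the data determine $x_0$, the map $T$ on $[x_0,\infty)$, and $\theta=T'(x_0)$. Now $G(T^{-j}(x))=\theta^{-j}G(x)$, which gives Koenigs' formula~\cite{Koenigs}:
$$g(x_0)G(x)=\lim_{j\to\infty}\theta^j\big(T^{-j}(x)-x_0\big),\qquad x\geq x_0.$$
This determines $g/g(x_0)$ on $[x_0,\infty)$ and proves (i).

Moving a constant from $g$ to $v$, or changing the unit of time, affects neither $B$ nor the law of sister sizes. We may thus assume from now on that $g=\tilde g$, $\lambda=\tilde\lambda=1$ and $\Pi=\tilde\Pi$.

\medskip
\noindent{\it Second step. The birth sizes, from the singularity on the diagonal.}
For $z,d>0$,
$$\Pi(z,z+d)=\int_0^zb(z-u)S(z-u,z)S(z-u,z+d)K(u,u+d)\,du.$$
By~\eqref{eq:ray}, $K(u,u+d)$ is at most $C/u$ and vanishes for $u<d/(\theta-1)$. Moreover, $uK(u,u+d)$ tends to $c_\rho=\int\rho(v,v)\,dv>0$ when $u$ and $d/u$ tend to zero.

Fix a large $\Lambda$. The ranges $u\leq\Lambda d$ and $u\geq1/\Lambda$ give contributions which stay bounded as $d\to0$. On the remaining range, the integrand is $(c_\rho b(z)+o(1))/u$, where $o(1)$ tends to zero uniformly as $\Lambda\to\infty$. Consequently,
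$$\lim_{d\downarrow0}\frac{\Pi(z,z+d)}{\log(1/d)}=c_\rho b(z).$$
Hence $\tilde b=\kappa b$ for a constant $\kappa>0$.

\medskip
\noindent{\it Third step. The growth factors, from the smallest pairs.}
By (A3), there is $\delta>0$ such that $S=\tilde S=1$ for $0\leq y\leq z\leq\delta$. For $0<d<\delta$, the equality $\Pi=\tilde\Pi$ then reads
$$\int_0^zb(z-u)\,(K-\kappa\tilde K)(u,u+d)\,du=0,\qquad0<z<\delta-d.$$
We use Titchmarsh's theorem~\cite{Tit}: if $f_1,f_2\in L^1(0,L)$, if $f_1*f_2=0$ on $(0,L)$ and if $0$ belongs to the support of $f_1$, then $f_2=0$ almost everywhere on $(0,L)$. It gives $K=\kappa\tilde K$ for $0<u_1<u_2<\delta$.

For each $r>1$, the right-hand side of~\eqref{eq:ray} is an entire function of $u$, and a Laplace transform in the variable $1/v$. By analytic continuation and uniqueness of Laplace transforms, $\rho(v,rv)=\kappa\tilde\rho(v,rv)$ for almost every $v$. Both densities are symmetric and have mass one. So $\kappa=1$ and $\rho=\tilde\rho$, which proves (ii).

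\medskip
\noindent{\it Fourth step. The division rate.}
The two models now share $g$, $\rho$ and $\lambda$, hence also $m$. Proposition~\ref{prop:stab} applies for every $\bar z$ and gives $\phi=0$. Thus $bS=b\tilde S$. Differentiating in $z$ gives $\beta=\tilde\beta$ where $b(y)>0$, and (iii) follows by continuity.
\end{proof}

\section{Statistical setting: optimal rate of estimation}\label{sec:stat}

We now observe $n$ independent pairs $(X_i,X_i')$ drawn from the law of sister sizes. Independence is an idealization of the picture, as it is for single sizes in~\cite{DHRR,DOR}. In this section $g$, $\rho$ and $\lambda$ are known.

Fix $0<\ua<\bar x$, an integer $s>m$ and $R>0$. Take $G(\ua)=0$ and $\bar z=G(\bar x)$. Let $\mathcal B(s,R)$ be the set of pairs $(B,b)$ such that:
\begin{itemize}
\item $B$ satisfies (A3) with this $\ua$, and $(\lambda,b)$ is a steady state for $B$;
\item the $C^s$ norm of $B$ on $\{\ua\leq x-a\leq x\leq4\bar x\}$ is at most $R$.
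\end{itemize}
We measure the error up to size $\bar x$, weighting each birth size by its flux:
$$\ell(\widehat B;B,b)=\iint_{0<y<z<\bar z}|\widehat\beta(y,z)-\beta(y,z)|\,b(y)\,dy\,dz.$$
Since $\beta\,dz=B\,dx$, this is a weighted $L^1$ distance between $\widehat B$ and $B$.

\begin{theorem}\label{th:minimax}
Assume {\rm(A1)--(A2)} and $s>m$. There are estimators $\widehat B_n$ and a constant $C$ such that
$$\sup_{(B,b)\in\mathcal B(s,R)}\E\,\ell(\widehat B_n;B,b)\leq C\,n^{-\frac s{2s+2m+4}}.$$
Suppose in addition that, for some $R'<R$, the class $\mathcal B(s,R')$ contains a model in which some cells divide before reaching size $\bar x$. Then there is $c>0$ such that, for all large $n$,
$$\inf_{\widehat B}\sup_{(B,b)\in\mathcal B(s,R)}\E\,\ell(\widehat B;B,b)\geq c\,n^{-\frac s{2s+2m+4}},$$
where the infimum is over all estimators. The lower bound remains true if the birth-size distribution and the size distribution of single cells are given exactly.
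\end{theorem}

\subsection{H\"older stability for the division rate}

We first collect bounds which are uniform on $\mathcal B(s,R)$. Let $\delta$ be the minimum of $G(x+\ua)-G(x)$ on $[\ua,4\bar x]$. Then~\eqref{eq:apriori} holds with a uniform $M$. Sisters born below size $4\bar x$ do not divide before age $\delta/v_+$, so that
$$1=\iint\Pi\geq\int_0^{G(4\bar x)}b(y)\,dy\int_0^{\delta/v_+}e^{-\lambda t}\,dt.$$
This bounds the mass of $b$ below $G(4\bar x)$. Differentiating~\eqref{eq:steady}, we deduce that $b$ is bounded in $C^s((-\infty,G(2\bar x)])$. It follows that
$$F=b\beta S=-\p_zH$$
is bounded in $C^s((-\infty,G(2\bar x)]^2)$. It vanishes when $y\leq0$ or $z\leq0$.

\begin{corollary}\label{cor:holder}
For any two elements of $\mathcal B(s,R)$,
$$\ell(\tilde B;B,b)\leq C\|\Pi-\tilde\Pi\|_1^{\frac s{s+m+1}}.$$
\end{corollary}

\begin{proof}
Put $\eps=\|\Pi-\tilde\Pi\|_1\leq2$. Let $\zeta$ be smooth, supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Convolve with $h^{-1}\zeta(\cdot/h)$ in each variable; this only involves values to the left of the point considered. Since $b-\tilde b=\alpha'$ and $F-\tilde F=-\p_y^m\p_z\phi$, Taylor's formula and~\eqref{eq:inverse} give
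$$\|b-\tilde b\|_1\leq C(h^s+h^{-1}\eps),\qquad\|F-\tilde F\|_1\leq C(h^s+h^{-m-1}\eps).$$
Now $bS=b-\int_0^zF\,dz'$ and
$$bS|\beta-\tilde\beta|\leq|F-\tilde F|+\tilde\beta\,|bS-\tilde b\tilde S|.$$
As $S\geq1/M$, the loss is at most $C(\|b-\tilde b\|_1+\|F-\tilde F\|_1)$. We choose $h=\eps^{1/(s+m+1)}$.
\end{proof}

\subsection{Estimation procedure and upper bound}

\begin{lemma}\label{lem:entropy}
For $0<\eta\leq1$, the set $\mathcal B(s,R)$ has an $\eta$-net for the pseudo-distance $\|\Pi-\tilde\Pi\|_1$ with at most $\exp(C\eta^{-2/(s+m+1)})$ elements.
\end{lemma}

\begin{proof}
We use two classical entropy bounds~\cite{KT}, \cite[Chapter 5]{Wai}. The logarithm of the $\eta$-covering number is $O(\eta^{-1/s})$ for a bounded subset of $C^s([0,\bar z])$ in the uniform norm. It is $O(\eta^{-1/\sigma})$ for an ellipsoid of $\ell^2$ whose $i$-th semi-axis is $O(i^{-\sigma})$, with $\sigma>1/2$.

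By~\eqref{eq:direct}, it suffices to cover the functions $b$ and $I^mH$ in $L^1$. The first bound handles $b$, because $s\geq m+1$ implies $1/s\leq2/(s+m+1)$.

For $I^mH$, multiply $F$ by a fixed smooth cut-off which equals one on $(-\infty,\bar z]^2$ and is supported in $(-\infty,G(2\bar x))^2$. Regard the product as a function on a large torus, with Fourier coefficients $F_{jl}$. Writing $\langle j\rangle=1+|j|$, we have
$$\sum_{j,l}\max(\langle j\rangle,\langle l\rangle)^{2s}|F_{jl}|^2\leq C.$$
We claim that
\begin{equation}\label{eq:dual}
\|I^m(H-\tilde H)\|_{L^2([0,\bar z]^2)}^2\leq C\sum_{j,l}\frac{|F_{jl}-\tilde F_{jl}|^2}{\langle j\rangle^{2m}\langle l\rangle^2}.
\end{equation}
Indeed, let $\varphi\in L^2([0,\bar z]^2)$, extended by zero. Integrate it from the right, $m$ times in $y$ and once in $z$, and call the result $\Phi$. Then $\iint\varphi\,I^m(H-\tilde H)=-\iint\Phi\,(F-\tilde F)$. The function $\Phi$ vanishes if $y\geq\bar z$ or $z\geq\bar z$, and it can be cut off smoothly in $\{y<0\}$ and $\{z<0\}$ without changing this integral. Its derivatives $\p_y^i\p_z^{i'}\Phi$, for $i\leq m$ and $i'\leq1$, are then bounded in $L^2$ by $C\|\varphi\|_{L^2}$. Parseval's identity gives~\eqref{eq:dual}.

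It remains to cover an ellipsoid with semi-axes $C/w_{jl}$, where $w_{jl}=\max(\langle j\rangle,\langle l\rangle)^s\langle j\rangle^m\langle l\rangle$. For $L\geq1$, the number of indices with $w_{jl}\leq L^{s+m+1}$ is at most a constant times
$$L^2+\sum_{l>L}\Big(\frac{L^{s+m+1}}{l^{s+1}}\Big)^{1/m}+\sum_{j>L}\frac{L^{s+m+1}}{j^{s+m}}\leq CL^2,$$
because $s+1>m$. The $i$-th largest semi-axis is thus $O(i^{-(s+m+1)/2})$, and the second entropy bound applies. The centres of the covering can be moved into the class by doubling the radius.
\end{proof}

The estimator is built in three steps.

\medskip
\noindent{\it Step 1.} Replace each pair containing a cell larger than $\bar x$ by one common symbol. The $L^1$ distance between two such censored laws lies between $\|\Pi-\tilde\Pi\|_1$ and $2\|\Pi-\tilde\Pi\|_1$.

\medskip
\noindent{\it Step 2.} Take the net of Lemma~\ref{lem:entropy}, with $\eta_n=n^{-(s+m+1)/(2s+2m+4)}$.

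\medskip
\noindent{\it Step 3.} Select an element $(\widehat B_n,\widehat b_n)$ of the net by the minimum distance rule of Yatracos~\cite{Yat}, applied to the censored sample.

\medskip
Given densities $p_1,\dots,p_D$ and an $n$-sample from any density $p$, this rule selects a density $\widehat p$ such that
\begin{equation}\label{eq:yat}
\E\|\widehat p-p\|_{L^1}\leq3\min_i\|p_i-p\|_{L^1}+C\sqrt{\frac{\log(2D)}n},
\end{equation}
see~\cite[Chapters 6 and 7]{DL}. With our choice of $\eta_n$, both terms are $O(\eta_n)$. Corollary~\ref{cor:holder} and Jensen's inequality give
$$\E\,\ell(\widehat B_n;B,b)\leq C\eta_n^{\frac s{s+m+1}}=Cn^{-\frac s{2s+2m+4}},$$
which is the upper bound of Theorem~\ref{th:minimax}.

\subsection{Lower bound}

Let $(B,b)\in\mathcal B(s,R')$ be the model in the statement; constants may now depend on it. We can choose the square $Q$ of Proposition~\ref{prop:sizes} inside $\{0<y<z<\bar z\}$.

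\medskip
\noindent{\it First step. The hypotheses.}
Set $h=n^{-1/(2s+2m+4)}$. Place in the interior of $Q$ a number $D\asymp h^{-2}$ of disjoint squares of side $h$, with lower left corners $(y^i,z^i)$. Fix a nonzero $\Psi\in C_c^\infty((0,1)^2)$ and a small $\tau>0$. For $\omega\in\{0,1\}^D$, define
$$\Psi_\omega=\tau h^{s+m+1}\sum_i\omega_i\Psi\Big(\frac{y-y^i}h,\frac{z-z^i}h\Big),\qquad A_\omega=\mathcal D^*\p_y^{m-2}\Psi_\omega,\qquad S_\omega=S+\frac{A_\omega}b.$$
Let $\beta_\omega$ be given by~\eqref{eq:pert}. Since $\|A_\omega\|_{C^{s+1}}\leq C\tau$, we have $\|\beta_\omega-\beta\|_{C^s}\leq C\tau$.

Let $\Pi_\omega$ be given by~\eqref{eq:Pi} with $b$ and $S_\omega$, and let $Z_\omega$ be its mass. For small $\tau$, the proof of Proposition~\ref{prop:sizes} shows that $(B_\omega,b/Z_\omega)\in\mathcal B(s,R)$. All these models have the same birth-size distribution and the same size distribution.

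\medskip
\noindent{\it Second step. Separation.}
On the $i$-th square, $\beta_\omega=\beta$ if $\omega_i=0$. If $\omega_i=1$, then~\eqref{eq:pert} gives
$$\beta_\omega-\beta=-\frac{\tau h^s}{bS}\,(\p_y^m\p_z\Psi)\Big(\frac{y-y^i}h,\frac{z-z^i}h\Big)+O(\tau h^{s+1}).$$
By the Varshamov--Gilbert lemma~\cite[Lemma 2.9]{Tsy}, there is a set of more than $2^{D/8}$ sequences, containing $0$, any two of which differ in at least $D/8$ places. For two such sequences and large $n$,
\begin{equation}\label{eq:sep}
\iint b\,|\beta_\omega-\beta_{\omega'}|\geq c\tau h^s.
\end{equation}

\noindent{\it Third step. Distance between the observations.}
For $z_1<z_2$,
$$(\Pi_\omega-\Pi)(z_1,z_2)=\int_0^Y\big[A_\omega(y,z_1)S(y,z_2)+A_\omega(y,z_2)S_\omega(y,z_1)\big]K\,dy.$$
Here $A_\omega$ is the image of $\Psi_\omega$ under a differential operator of order $m$ in $y$, and $S_\omega$ is locally bounded in $C^m$, uniformly in $\omega$ and $n$. We insert the cut-off $\chi$ and integrate by parts as in~\eqref{eq:parts}. No derivative of $\Psi_\omega$ remains, so that
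$$|\Pi_\omega-\Pi|\leq C\|\Psi_\omega\|_\infty\leq C\tau h^{s+m+1}.$$

Let $y_Q$ be the smallest value of $y$ on $Q$. The difference $\Pi_\omega-\Pi$ vanishes unless $Y\geq y_Q$ and $z_2\leq\theta\bar z$. On this bounded set, $\Pi$ is bounded below. Indeed, $b$ is positive on some interval $[y_Q-2\sigma,y_Q-\sigma]$ with $\sigma>0$, and for $y$ in this interval $K(z_1-y,z_2-y)\geq c$ by Lemma~\ref{lem:K}.

It follows that $Z_\omega=1+O(h^{s+m+1})$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we get
$$n\,\mathrm{KL}\Big(\frac{\Pi_\omega}{Z_\omega},\Pi\Big)\leq\frac n{Z_\omega^2}\iint\frac{(\Pi_\omega-\Pi)^2}\Pi\leq Cn\tau^2h^{2(s+m+1)}=C\tau^2h^{-2}.$$

\noindent{\it Fourth step. Conclusion.}
We use Fano's inequality in the form of~\cite[Theorem 2.5]{Tsy}. Suppose that $J+1\geq3$ parameters are at mutual distances at least $2r$, and that the divergence of each law of the observations from the first is at most $\frac1{16}\log J$. Then the maximal risk of any estimator is at least an absolute constant times $r$.

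Here $\log J\geq ch^{-2}$, so the condition on the divergences holds for a small fixed $\tau$. Since $b/Z_\omega\geq b/2$ for large $n$, the separation~\eqref{eq:sep} gives a maximal risk of at least $ch^s$. This completes the proof of Theorem~\ref{th:minimax}. \qed

\section{Discussion}\label{sec:disc}

Under (A1)--(A3), one picture with sisters identified determines the division rule, with no prior choice of the structuring variable. The heterogeneity of growth is what makes this work. Without it, sisters have equal sizes and their joint law reduces to a function of one variable. With it, the slow sister of a pair lies in a range where the survival function is already known, and the fast sister extends this range by the factor $\theta$.

\subsection*{Possible variants of the observation}

Theorem~\ref{th:id} remains true if each size is measured with an independent Gaussian error of known variance, the noise model proposed in~\cite{DOR}. Indeed, convolution with a Gaussian is injective. The rates of Theorem~\ref{th:minimax} are not claimed in that case.

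It also remains true if an unknown fraction $q<1$ of the pairs consists of two independent cells, provided that the size distribution is observed as well. Normalize $N$ to have mass one. The observed density is then $(1-q)\Pi+qN\otimes N$. By the first step of the proof, $\Pi$ vanishes on an open set where $N\otimes N>0$. So $q$ is the essential infimum of the ratio of the observed density to $N\otimes N$, a ratio which does not depend on the choice of size variable.

Finally, the estimator tolerates small modelling errors. If the law of the sample is within $L^1$ distance $\eps_0$ of that of some $(B,b)\in\mathcal B(s,R)$, then~\eqref{eq:yat} and Corollary~\ref{cor:holder} show that the risk bound increases by at most $C\eps_0^{s/(s+m+1)}$.

\subsection*{Limitations and open questions}

Our constants deteriorate as $\theta\downarrow1$, since the proof of Proposition~\ref{prop:stab} uses about $\log(2\bar z/\delta)/\log\theta$ iterations. The minimum distance estimator is not a practical algorithm, and we have made no numerical study. When $g$ and $\rho$ are unknown, we prove identifiability but no rate; our recovery of $\rho$ uses analytic continuation.

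The minimal increment is used in an essential way, and it excludes rates such as $B(a)=a^2$. Unbounded or inherited growth rates are not covered, nor are rules in which $B$ depends on $v$, such as a pure timer. The most important extension for applications is unequal division. Two sisters then have different birth sizes, and the induction on $Y$ no longer closes. We do not know whether their joint law still determines $B$.

\end{document}
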